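# Breakdown of the backward heat phase in mean-field transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a large inverse temperature $\beta$, attractive self-attention is expected to follow the backward heat equation at depths of order $\beta$, and thereby to gather the tokens into a few macroscopic clusters. We prove that this description fails, in two senses. On the circle, with $N\le\beta^{7/12-\delta}$ tokens, the token distribution *freezes*: outside an exponentially small set of inputs, it has no macroscopic motion up to depth $\exp(\beta^c)$. This range contains moderate interaction regimes, in which the number of neighbours of a token grows like a power of $N$. For infinitely many tokens, and in every dimension, we show that solutions started from typical Gaussians do not approach the backward heat flow uniformly at any algebraic rate, and have no Hölder bound uniform in $\beta$, on any interval of rescaled time.

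## 1 Introduction

A stack of self-attention layers can be viewed as a system of interacting particles on a sphere, with depth playing the role of time [15, 9]. In the attractive case the tokens eventually collapse to one point. The states that carry information about the input are the long-lived clustered states visited earlier, and a central question is how these arise from a spread-out input.

Bruno, Pasqualotto and Agazzi [4] proposed an answer for large $N$ and $\beta$. An *alignment* phase brings the tokens to a subsphere. A *heat* phase, at depths of order $\beta$, then runs the heat equation backward until the bumps of the density become Dirac masses. Finally, an exponentially slow *pairing* phase merges these masses. The clusters are created in the second phase, which is supported by a consistency estimate [4, Proposition 3.9]. Whether the dynamics actually converges to the backward heat equation was left open.

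**Contributions.** We work with the unmodified softmax dynamics, without noise.

1. On the circle, for $N\le\beta^{7/12-\delta}$, we determine the macroscopic limit at all depths up to $\exp(\beta^c)$. It is constant in time (Theorem 3.1). In particular, for i.i.d. tokens the backward heat equation is not even the weak limit.
2. The proof rests on two estimates of independent interest. One bounds the total time spent near non-clustered states, for all but exponentially few inputs. The other bounds the displacement of the tokens along every trajectory in terms of that time.
3. For the mean-field equation, which is the regime analyzed in [4], we find an obstruction to strong convergence in every dimension (Theorem 3.4). It applies to the Gaussian data considered there.

**Related works.** The alignment phase was made quantitative in [2]. For *repulsive* interactions, diffusive limits go back to Oelschläger [12]. Agazzi, Bruno, Pasqualotto and Rigollet [1] proved convergence to the forward heat equation when the softmax kernel is replaced by a resolvent kernel of width $b$. Their rate is $b^2$, and on the circle their particle system converges whenever $Nb\to\infty$. Our results show that the attractive softmax model, where $b\approx\beta^{-1/2}$, behaves very differently. In the attractive case, [16, Lemma F.3] derives a backward heat limit in $\mathbb R^d$ under an assumed bound on the backward propagator.

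The instability of the uniform measure at fixed $\beta$ is studied in [3], and metastability of well-separated configurations in [8]. Almost sure collapse on the circle at fixed $N$ and $\beta$ is proved in [13]. None of these identifies the macroscopic motion of a non-uniform density as $N,\beta\to\infty$. The idea that microstructure can arrest a backward diffusion is familiar from the Perona–Malik equation [10, 6].

Our volume argument is a quantitative form of Rantzer's density criterion [14]; see [11] for another use of Liouville's theorem to control gradient trajectories. The displacement estimate combines localized energies, as in [7], with a two-point weight modelled on interaction Morawetz estimates [5]. The mean-field argument uses a modulated energy as in [12], and the obstruction it detects is of the type found by Kovalevskaya for the heat equation.

## 2 Framework and notation

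We adopt the setting of the backward heat phase in [4]. After restricting to the aligned subspace, $Q^\top K=V=\mathrm{Id}$, and the tokens $x_i\in\mathbb S^{d-1}$ solve

$$\dot x_i=\frac{\sum_{j=1}^N e^{\beta\langle x_i,x_j\rangle}\,(x_j-\langle x_i,x_j\rangle x_i)}{\sum_{j=1}^N e^{\beta\langle x_i,x_j\rangle}}.\tag{SA}$$

Let $\mu^{N,\beta}_t$ be their empirical measure. Densities are taken with respect to the uniform probability measure $\sigma$. Define

$$\mathcal K\varphi(x)=c_\beta\int e^{-\beta|x-y|^2/2}\varphi(y)\,\sigma(dy),\qquad \mathcal K1=1.$$

In the rescaled time $s=t/\beta$, the mean-field equation associated with (SA) is

$$\partial_s m=-\operatorname{div}(m\nabla\log\mathcal Km).\tag{1}$$

On spherical harmonics of degree $n$, the operators $-\Delta$ and $\mathcal K$ have eigenvalues $\lambda_n=n(n+d-2)$ and $\kappa_n\in(0,1]$. The Funk–Hecke formula and Taylor expansion give

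$$1-\kappa_n\le C\lambda_n/\beta,\qquad \mathcal K\varphi=\varphi+\tfrac1{2\beta}\Delta\varphi+O(\beta^{-2}),\tag{2}$$

the latter in every $C^k$ for smooth $\varphi$. Thus the formal limit of (1) is $\partial_s\rho=-\Delta\rho$.

Attention has range $\beta^{-1/2}$. On the circle, the interaction is therefore moderate when $\beta\to\infty$ and $N/\sqrt\beta\to\infty$.

## 3 Main results

A heuristic explains what to expect. Near a constant density, mode $n$ of (1) grows at rate $\lambda_n\kappa_n$. This rate is largest, and of order $\beta$, when $n\approx\sqrt{2\beta}$. Clusters at the scale of the attention range should therefore appear long before any macroscopic motion. Such clusters hardly attend to one another, so the force behind the backward diffusion should disappear. The difficulty is that the dynamics has many saddle points at which this force survives.

### 3.1 Freezing

**Theorem 3.1.** *Let $d=2$ and $0<\delta<1/12$. There are $c,\beta_0>0$ such that, for $\beta\ge\beta_0$ and $N\le\beta^{7/12-\delta}$, the solution of (SA) satisfies*

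$$\sup_{0\le t\le\exp(\beta^c)}\ \frac1N\sum_{i=1}^N\operatorname{dist}\big(x_i(t),x_i(0)\big)\le\beta^{-\delta/2}\tag{3}$$

*for all initial configurations outside a set of $\sigma^{\otimes N}$-measure at most $\exp(-\beta^{7/6-2\delta})$.*

*Proof sketch.* We define an *activity* $\mathcal A$, which measures the amount of space-time not occupied by tight, isolated clusters. We then weight the volume on configuration space by the product of the inverse gaps between consecutive tokens. An inequality between the attention distributions of two neighbours shows that this volume expands in proportion to the activity, up to an error paid for by the interaction energy. The available volume is limited, so $\mathcal A$ is rarely much larger than $N^2$.

Separately, a nearly monotone two-point functional shows that the mean displacement along any trajectory is at most about $\mathcal A^{3/7}$ attention ranges. The exponent $7/12$ comes from requiring $N^{6/7}\ll\sqrt\beta$. The full proof is in Appendix A. ∎

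**Corollary 3.2.** *Let $d=2$.*

*(i) Let the tokens be i.i.d. with a bounded density $\rho_0$, and let $\beta_N\ge N^\gamma$ for some $\gamma>12/7$. Then, for some $c>0$,*

$$\sup_{0\le t\le\exp(\beta_N^c)}W_1(\mu_t^{N,\beta_N},\rho_0)\to0\quad\text{in probability}.$$

*(ii) Take any configuration of $N\le\beta^{7/12-\delta}$ tokens, with $\delta$ as in Theorem 3.1. Perturb their angles by independent uniform errors in $[-e^{-\sqrt\beta},e^{-\sqrt\beta}]$. Then (3) holds with probability tending to one as $\beta\to\infty$.*

*Proof.* The initial laws have densities at most $\|\rho_0\|_\infty^N$ and $(\pi e^{\sqrt\beta})^N$. Both are $\exp(o(\beta^{7/6-2\delta}))$. For (i), note also that the mean displacement dominates $W_1(\mu_t^{N,\beta},\mu_0^{N,\beta})$, and that $W_1(\mu^{N,\beta}_0,\rho_0)\to0$ in probability. ∎

For $\beta_N=N^\gamma$ with $12/7<\gamma<2$, the interaction is moderate. A non-uniform solution of the backward heat equation is never stationary, so it is not the limit. Part (ii) shows that sampling noise is not to blame: tokens placed at the quantiles of $\rho_0$ also freeze after an exponentially small perturbation.

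### 3.2 The mean-field equation

Now let $d\ge2$ and $\rho_0=e^{t_0\Delta}\nu$, with $t_0>0$ and $\nu$ a probability measure. Then $\rho_s=e^{(t_0-s)\Delta}\nu$ is a smooth positive solution of the backward heat equation for $s<t_0$.

Let $O_z$ be the rotation by angle $z$ in the first two coordinates. For each $x$, the function $z\mapsto\rho_0(O_zx)$ is entire. We ask that its first complex zeros be nondegenerate.

**Assumption 1.** There is $b>0$ such that $\rho_0(O_zx)\ne0$ for all $x\in\mathbb S^{d-1}$ and $|\operatorname{Im}z|<b$. Zeros with $\operatorname{Im}z=b$ exist and are all simple in $z$. At one of them, the continuation of $|\nabla\rho_0|^2\Delta\rho_0$ is nonzero.

**Proposition 3.3.** *Let $\nu\neq\sigma$. If $d\ge3$, suppose that $\nu$ is invariant under the rotations fixing $e_1$. Then Assumption 1 holds for all but countably many $t_0$.*

This covers a spherical Gaussian in any dimension and Gaussian mixtures on the circle, up to a countable set of common shifts of the variances.

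**Theorem 3.4.** *Under Assumption 1, let $m^\beta$ solve (1) with $m_0^\beta=\rho_0$. For every $S\in(0,t_0)$ and $\theta>0$, and all sufficiently large $\beta$,*

$$\sup_{s\le S}\|m^\beta_s-\rho_s\|_{L^\infty}\ge\beta^{-\theta}.$$

*Moreover, $\sup_{s\le S}\|\log m_s^\beta\|_{C^\alpha}\to\infty$ as $\beta\to\infty$, for every $\alpha\in(0,1)$.*

*Proof sketch.* Any algebraic rate improves itself until the first correction in $1/\beta$ can be identified. This correction solves a backward heat equation with zero initial datum, whose source has poles at the complex zeros of $\rho$. The Fourier coefficients of the source therefore decay only exponentially, while solvability requires much faster decay. The full proof is in Appendix B. ∎

**Remark 3.5.** There is no conflict with [4, Proposition 3.9], since $\rho_s$ does solve (1) up to a residual $O(1/\beta)$. However, the uniform $C^2$ and positivity bounds assumed in [4, Corollary B.2] cannot both hold along these solutions.

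## 4 Conclusions

In the range of Theorem 3.1 there is no heat phase. The macroscopic distribution of a typical input is preserved beyond every polynomial depth. For infinitely many tokens, the heat phase fails in the strong sense of Theorem 3.4, even for data on which the backward heat equation is solvable.

Our results do not cover all joint limits. Freezing is proved only on the circle and for $N\le\beta^{7/12-\delta}$, an exponent we do not expect to be sharp. Theorem 3.4 excludes neither weak convergence nor uniform convergence slower than every power of $\beta$. We conjecture that i.i.d. tokens freeze in every dimension whenever $\log N=o(\beta)$.

## A Proof of freezing

Let $2\le N\le\beta$, $\Lambda=\beta^{c_0}$ and $T=e^\Lambda$. The exponent $c_0=c_0(\delta)>0$ is small and $\beta$ is large. In this appendix the constants $c,C$ are absolute, and $f\lesssim g$ means $f\le\Lambda^Cg$. The symbol $\varepsilon$ denotes any quantity of size $O(e^{-c\Lambda^2})$, so it absorbs powers of $\beta$ and $T$.

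We multiply angles by $\sqrt\beta$, so that the circle has length $L=2\pi\sqrt\beta$. Set

$$s(z)=\sqrt\beta\sin(z/\sqrt\beta),\qquad G(z)=e^{\beta(\cos(z/\sqrt\beta)-1)},\qquad u(x)=\sum_{j=1}^NG(x_j-x).$$

Then $G'=-sG$, and $e^{-z^2/2}\le G(z)\le e^{-2z^2/\pi^2}$ for $|z|\le L/2$. Equation (SA) becomes $\dot x_i=v(x_i)$ with $v=u'/u$. Write $u_i=u(x_i)\in[1,N]$ and $v_i=v(x_i)$. Since $\frac d{dt}\sum_iu_i=2\sum_iu_iv_i^2$,

$$\int_0^\infty\sum_{i=1}^Nv_i^2\,dt\le N^2.\tag{4}$$

Discarding a null set, we assume that the tokens are distinct. Their order is then preserved. We lift them to an increasing sequence $(x_i)_{i\in\mathbb Z}$ with $x_{i+N}=x_i+L$, and set $h_k=x_{k+1}-x_k$.

Let $P_x$ be the attention distribution at $x$. It gives mass $G(y-x)/u(x)$ to each token $y$, represented so that $z=y-x\in(-L/2,L/2]$. Then $v(x)=\mathbb E_xs(z)$, and $\partial_x\mathbb E_xf=\operatorname{Cov}_x(f,s(z))$ for any function $f$ of the token. With $q(x)=\mathbb E_xs(z)^2$,

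$$v'=q-v^2-\mathbb E_x\cos(z/\sqrt\beta)\ \ge\ q-v^2-1\ \ge\ -1.\tag{5}$$

If $x$ is within distance $2$ of a token, then $P_x(|z|>\Lambda)\le\varepsilon$. At such points $v$, $q$ and their first three derivatives are $\lesssim1$ in absolute value, and the first inequality in (5) loses at most $\Lambda^2/\beta$.

For $x<x'$ with midpoint $\bar x$, the addition formula gives

$$\log\frac{P_{x'}(y)}{P_x(y)}=2s\Big(\frac{x'-x}2\Big)\,s(y-\bar x)+\text{const}.\tag{6}$$

Finally, let $p_i^\pm=P_{x_i}(\pm z>0)$, so that $1-p_i^+-p_i^-=1/u_i$. The activity is

$$\mathcal A=\int_0^T\sum_{k=1}^Na_k\,dt,\qquad a_k=\begin{cases}h_k,&h_k<2,\\2p_k^+,&h_k\ge2.\end{cases}$$

### A.1 Volume expansion

Let $X_t$ be the flow on configurations, and put $H=\prod_{k=1}^N\min(h_k,2)^{-1}$. As $G''(0)=-1$, we have $\partial\dot x_i/\partial x_i=v'(x_i)+1/u_i$. Liouville's formula gives, for almost every $t$,

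$$\frac d{dt}\log\big(H(X_t)\det DX_t\big)=\sum_{k=1}^N\gamma_k,\tag{7}$$

where

$$\gamma_k=\frac{v'(x_k)+v'(x_{k+1})}2+1-p_k^+-p_{k+1}^--\mathbf 1_{h_k<2}\,\frac{v_{k+1}-v_k}{h_k}.$$

**Lemma A.1.** *There is $r=\Lambda^{-C}$ with the following property. Call the gap $k$ closing if $h_k<r$ and $q(x_k)\le1/4$. Closing gaps satisfy $\dot h_k\le-h_k/2$, and every gap satisfies*

$$\gamma_k\ge\Lambda^{-C}a_k\mathbf 1_{k\text{ not closing}}-\Lambda^C(v_k^2+v_{k+1}^2)-\varepsilon.$$

*Proof.* Write $h=h_k$.

*Case $h\ge2$.* Since $s(z)^2\ge3$ for $2\le|z|\le\Lambda$, we have $q(x_k)\ge3p_k^+-\varepsilon$ and $q(x_{k+1})\ge3p_{k+1}^--\varepsilon$. By (5),

$$\gamma_k\ge\tfrac12p_k^+-\tfrac12(v_k^2+v_{k+1}^2)-\varepsilon.$$

*Case $h<r$.* For $x$ in the gap, let $p(x)$ be the $P_x$-probability of the arc $[x_{k+1},x_{k+1}+L/4]$. Then $1-p_k^+-p_{k+1}^-=p(x_{k+1})-p(x_k)+\varepsilon$, and

$$p'=\tfrac12\mathbb E_x|s(z)|+(\tfrac12-p)v+\varepsilon\ge\frac q{2\Lambda}-|v|-\varepsilon.$$

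The other terms of $\gamma_k$ form the error of the trapezoidal rule for the mean of $v'$. Hence, with $C_1$ independent of $r$,

$$\gamma_k\ge h\Big(\frac{q(x_k)}{2\Lambda}-|v_k|\Big)-\Lambda^{C_1}h^2-\varepsilon.$$

Choose $r$ so that $\Lambda^{C_1}r\le1/(32\Lambda)$ and $q$ varies by at most $1/8$ on the gap.

If $q(x_k)>1/4$, the bound $|v_k|\le1/(32\Lambda)+8\Lambda v_k^2$ gives $\gamma_k\ge h/(16\Lambda)-8\Lambda v_k^2-\varepsilon$.

If $q(x_k)\le1/4$, then $v'\le-1/2$ on the gap. Thus $\dot h\le-h/2$ and $h\le2|v_{k+1}-v_k|$, which gives the claim.

*Case $r\le h<2$.* Since $|\gamma_k|\lesssim1$, we may assume $|v_k|+|v_{k+1}|\le\eta:=r^4$. For small $c_0$, errors of size $\Lambda^C/\beta$ are $O(\eta)$. In particular, $s(z)$ may be replaced by $z$ in first and second moments.

Let $P_0=P_{x_k}$, $P_1=P_{x_{k+1}}$, $Y=s(y-\bar x)$ and $\tilde h=2s(h/2)$, where $\bar x$ is the midpoint of the gap. By (6), $\ell:=\log(P_1/P_0)=\tilde h(Y-y_0)$ for a constant $y_0$. Moreover,

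$$\mathbb E_0Y=-\tfrac h2+O(\eta),\qquad\mathbb E_1Y=\tfrac h2+O(\eta),\qquad v'(x_{k+i})=\operatorname{Var}_iY-1+O(\eta)\quad(i=0,1).$$

Let $J,\Theta,\Sigma$ be as in Lemma C.1. Then $J=\tilde h^2(1+O(\eta/r))$.

Since $\mathbb E_0\ell\le0\le\mathbb E_1\ell$, we have $|y_0|\le h/2+O(\eta)$. There are no tokens inside the gap. Therefore $\ell\ge-C\eta$ on the tokens within $2\Lambda$ to its right, and $\ell\le C\eta$ on those within $2\Lambda$ to its left. It follows that $p_k^++p_{k+1}^-\le\Theta+C\eta$, and so

$$\gamma_k\ge\frac{\Sigma-J\Theta}{\tilde h^2}-\frac{C\eta}r.$$

The Bretagnolle–Huber inequality $\Theta\ge\frac12e^{-\mathrm{KL}(P_1|P_0)}$ [17, Lemma 2.6] gives $\Theta\ge\frac12e^{-J}\ge c$. Lemma C.1 yields first $\Sigma\ge J\Theta\ge ch^2$, and then $\Sigma-J\Theta\ge ch^4$. Thus $\gamma_k\ge cr^2-Cr^3\ge cr^2/2$. ∎

**Proposition A.2.** *Let $\lambda=\beta^{7/6-2\delta}$ and $N^2\le\lambda$. Then $\mathcal A\lesssim\lambda$ outside a set of initial configurations of normalized measure at most $e^{-\lambda}$.*

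*Proof.* Let $\Gamma=\int_0^T\sum_k\gamma_k\,dt$, and let $\Omega=\{\min_kh_k\ge e^{-T}\}$. By (5), $\dot h_k\ge-h_k$. Changing variables in (7),

$$\int_\Omega He^\Gamma=\int_{X_T(\Omega)}H\le\int_{\{\min h_k\ge e^{-2T}\}}H\le N!\,LN\,(L+2T+1)^{N-1}\le e^{CN\Lambda}.$$

For the second inequality, fix the cyclic order, one position and the index of the largest gap. That gap is at least $L/N$, and we integrate over the other $N-1$ gaps.

Since $H\ge2^{-N}$, the set $\{\Gamma>2\lambda\}$ has normalized measure at most $e^{CN\Lambda-2\lambda}+N^2e^{-T}\le e^{-\lambda}$. Outside it, Lemma A.1 and (4) show that the non-closing gaps contribute $\lesssim\lambda$ to $\mathcal A$. For the closing gaps, integrate

$$\frac d{dt}\sum_k\min(h_k,r)\le-\frac12\sum_{\text{closing}}a_k+\Lambda^C\sum_{\text{not closing}}a_k,$$

and use $0\le\sum_k\min(h_k,r)\le N$. ∎

### A.2 A nearly monotone functional

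From now on the argument is deterministic, and sums run over $\mathbb Z$. Splitting into unit intervals and applying Cauchy–Schwarz shows that

$$\text{any }n\text{ tokens in an interval of length }l\ge1\text{ satisfy }\ \textstyle\sum u_i\ge cn^2/l.\tag{8}$$

Fix a point $y$, an index $k_0$, and scales $R\in[\Lambda,\beta]$ and $B\in[1,\infty]$. We localize both in position and in index, by setting

$$\omega(x)=\operatorname{sech}\frac{x-y}R,\qquad\psi_i=e^{-|i-k_0|/B},\qquad w_i=\psi_i\,\omega(x_i),$$

$$\Phi=\sum_{i,l}u_iu_l\,w_iw_l\,e^{-|x_i-x_l|/R}.$$

Let $W=[y-R\Lambda^2,y+R\Lambda^2]$ and $E_W=\sum_{x_i\in W}u_i$.

**Lemma A.3.** *At any time when $B^2\ge\Lambda^3RE_W$,*

$$\dot\Phi\ge-\frac{C\Lambda^7}{R^3}\,\Phi\sum_{x_k\in W}a_k-\varepsilon.$$

*Proof.* Put $M(x)=\sum_lu_lw_le^{-|x-x_l|/R}$ and $g=\omega M$. Set $\phi_i=\psi_ig(x_i)$ and $\phi_i'=\psi_ig'(x_i)$, where $g'(x_i)$ is the mean of the two one-sided derivatives. Both $\log\omega$ and $\log M$ are $1/R$-Lipschitz.

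By (8) and the hypothesis, $W$ contains at most $B$ tokens. Hence $\psi$ varies by a factor of at most $e$ on them. Together with the triangle inequality, these facts give

$$M(x)^2\le\Phi\quad\text{for all }x,\qquad M(x_i)\le Cw_iE_W+\varepsilon\quad\text{for }x_i\in W.\tag{9}$$

*Step 1: differentiation.* For $|x_j-x_i|<L/2$, let $G_{ij}=G(x_j-x_i)$ and $F_{ij}=s(x_j-x_i)G_{ij}$. Otherwise let $F_{ij}=0$. Then $F$ is antisymmetric, $F_{ij}\ge0$ for $i<j$, and

$$u_iv_i=\sum_jF_{ij},\qquad\dot u_i=\sum_jF_{ij}(v_i-v_j).$$

Consequently

$$\tfrac12\dot\Phi=\sum_i(\dot u_i\phi_i+u_iv_i\phi_i')=2\sum_iu_iv_i^2\phi_i+\sum_{i,j}F_{ij}v_i(\phi_j-\phi_i)-\sum_{i<j}F_{ij}(\phi_j'-\phi_i').\tag{10}$$

Call a pair *near* if both tokens lie in $W$ and their distance is at most $\Lambda$. All other pairs contribute $\varepsilon$ in total.

*Step 2: near pairs.* For a near pair, put $d_{ij}=\Lambda/R+|i-j|/B\le2$. Then $|\phi_j-\phi_i|\le Cd_{ij}\phi_i$, so

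$$|F_{ij}v_i(\phi_j-\phi_i)|\le G_{ij}v_i^2\phi_i+C\Lambda|F_{ij}|d_{ij}^2\phi_i.$$

The terms $G_{ij}v_i^2\phi_i$ are absorbed by the first sum on the right of (10).

In the sense of distributions,

$$g''\le\frac{Cg}{R^2}-\frac2R\sum_l\omega(x_l)u_lw_l\,\delta_{x_l}.$$

Also $|g'|\le2g/R$. For a near pair $i<j$, with $U_{ij}=\sum_{l=i}^ju_l$, we obtain

$$\phi_j'-\phi_i'\le Cd_{ij}^2\phi_i-\frac cRw_i^2U_{ij}.$$

Hence

$$\tfrac12\dot\Phi\ge\sum_{i<j\text{ near}}F_{ij}w_i\Big[\frac cRw_iU_{ij}-C\Lambda M(x_i)\Big(\frac{\Lambda^2}{R^2}+\frac{(j-i)^2}{B^2}\Big)\Big]-\varepsilon.$$

By (8), $(j-i)^2\le C\Lambda U_{ij}$. By (9) and the hypothesis on $B$, the term containing $B$ is absorbed by half of the positive term, up to $\varepsilon$. The remaining bracket can be negative only if

$$w_iU_{ij}\le C\Lambda^3M(x_i)/R.$$

Call a near pair satisfying this inequality *light*. We have shown that

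$$\dot\Phi\ge-\frac{C\Lambda^3}{R^2}\sum_{i<j\text{ light}}F_{ij}w_iM(x_i)-\varepsilon.\tag{11}$$

*Step 3: light pairs.* For a near pair, $F_{ij}\le\Lambda G_{ij}\sum_{k=i}^{j-1}\min(h_k,2)$. Fix $k$, and let $I_k$ be the set of $i\le k$ that form a light pair with some $j>k$. On $I_k$, the quantities $w_i$ and $M(x_i)$ are comparable to $w_k$ and $M(x_k)$. Applying lightness to the least element of $I_k$ gives

$$w_k\sum_{i\in I_k}u_i\le C\Lambda^3M(x_k)/R.$$

For $i\in I_k$, (6) shows that $P_{x_k}/P_{x_i}$ is nondecreasing on an arc carrying mass $1-\varepsilon$ for both measures. A monotone likelihood ratio implies stochastic domination, so

$$\sum_{j>k,\ x_j-x_i\le\Lambda}G_{ij}\le u_i(p_k^++\varepsilon).$$

Since $\min(h_k,2)p_k^+\le a_k$, the sum in (11) is at most $C\Lambda^4R^{-1}\sum_{x_k\in W}a_kM(x_k)^2+\varepsilon$. The first bound in (9) concludes the proof. ∎

### A.3 From activity to displacement

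**Proposition A.4.** *Let $\Lambda\le R\le\sqrt\beta$, and suppose that $\mathcal A\le R^2L/(4\Lambda^{12})$. Then, for every $t\le T$,*

$$\frac1N\sum_{i=1}^N|x_i(t)-x_i(0)|\lesssim R^{3/2}+\frac{\mathcal A}{R^2}.$$

*Proof.* Fix $t$. Let $\iota_t(y)=\max\{i:x_i(t)\le y\}$ and $\mathcal J(y)=|\iota_t(y)-\iota_0(y)|$. As the order is preserved,

$$\int_0^L\mathcal J(y)\,dy=\sum_{i=1}^N|x_i(t)-x_i(0)|.$$

Call $y$ *good* if

$$\int_0^T\sum_{|x_k-y|\le R\Lambda^4}a_k\,dt'\le R^3\Lambda^{-8}.$$

By Markov's inequality, the other points have measure at most $2\Lambda^{12}\mathcal A/R^2\le L/2$ per period. Let $n=n(y)$ be the number of lifted tokens within $2R\Lambda^4$ of $y$ at time $t$. We claim that

$$\mathcal J(y)\lesssim\sqrt R\,n(y)\qquad\text{for good }y.\tag{12}$$

We may assume $\mathcal J(y)\ne0$. Let $t_1\le t$ be the first time a token is at $y$, and let $k_0$ be its index. Then $|k_0-\iota_0(y)|\le1$. Keep $W=[y-R\Lambda^2,y+R\Lambda^2]$.

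First apply Lemma A.3 with spatial scale $R\Lambda^2$ and $B=\infty$. Since $y$ is good, Grönwall's lemma gives $\Phi(t')\le2\Phi(t)+\varepsilon$ for $t'\le t$. For this functional, $\Phi(t')\ge cE_W(t')^2$ and $\Phi(t)\le n^4+\varepsilon$. As $E_W(t_1)\ge1$, we conclude that $n\ge1$ and that $E_W\le Cn^2$ throughout $[0,t]$.

We may therefore apply Lemma A.3 again, with scales $R$ and $B=\Lambda^2\sqrt R\,n$. The new functional satisfies $\Phi(t_1)\ge1$, hence $\Phi(t)\ge1/3$. So at time $t$ some token $x_i\in W$ has $\psi_i\ge\beta^{-C}$, which implies $|i-k_0|\le\Lambda B$. Since $|\iota_t(y)-i|\le n$, (12) follows.

Now $\int_0^Ln(y)\,dy=4R\Lambda^4N$, so the integral of $\mathcal J$ over the good points is $\lesssim R^{3/2}N$. For any $y,y'$ in a period, $\mathcal J(y)\le\mathcal J(y')+N$. Averaging over good $y'$ shows that the integral over the other points is $\lesssim R^{3/2}N+N\mathcal A/R^2$. ∎

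*Proof of Theorem 3.1.* The case $N=1$ is trivial. Otherwise, outside the exceptional set of Proposition A.2, apply Proposition A.4 with $R=\lambda^{2/7}$. Its hypothesis holds for small $c_0$, because $\lambda^{3/7}=\beta^{1/2-6\delta/7}$. Dividing by $\sqrt\beta$ to return to angles, the mean displacement is at most $\Lambda^C\beta^{-6\delta/7}$. For small $c_0$, this is at most $\beta^{-\delta/2}$. ∎

## B Proofs for the mean-field equation

Constants may now depend on $d$ and $\rho_0$. We write $\|\cdot\|$ for the $L^2$ norm, and define

$$F_s=-\tfrac12\operatorname{div}\Big(\rho_s\nabla\frac{\Delta\rho_s}{\rho_s}\Big)=-\frac{\Delta^2\rho_s}2+\frac{\operatorname{div}(\Delta\rho_s\nabla\rho_s)}{2\rho_s}-\frac{|\nabla\rho_s|^2\Delta\rho_s}{2\rho_s^2}.$$

### B.1 The obstruction

Let $\Pi_j\varphi(x)=\frac1{2\pi}\int_0^{2\pi}\varphi(O_zx)e^{ijz}dz$. Write $\Delta=\sum_{k<l}X_{kl}^2$ in terms of the rotation fields. The operator $\Delta-X_{12}^2$ commutes with $X_{12}$ and generates a Markov semigroup. Hence

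$$\|\Pi_je^{s\Delta}\varphi\|_\infty\le e^{-sj^2}\|\Pi_j\varphi\|_\infty.\tag{13}$$

In particular, $\rho_s$ and its derivatives along the fields $X_{kl}$ are entire along the orbits of $O_z$. The functions $F_s$ and $\partial_sF_s$ are polynomials in these derivatives and in $1/\rho_s$, of degree at most $2$ and $3$ in $1/\rho_s$.

**Lemma B.1.** *Under Assumption 1, let $S>0$ be small enough, and put $g=\int_0^Se^{s\Delta}F_s\,ds$. There are $c>0$ and $P\in\mathbb N$ such that every block of $P$ consecutive large integers contains a $j$ with $\|\Pi_j\Delta g\|_\infty\ge ce^{-bj}$.*

*Proof.* Integration by parts gives

$$\Delta g=e^{S\Delta}F_S-F_0-\int_0^Se^{s\Delta}\partial_sF_s\,ds.$$

Write $\varphi_s(z)=\rho_s(O_zx)$. By compactness and the simplicity of the zeros, $|\varphi_s|+|\varphi_s'|\ge c$ on a neighbourhood of the strip $0\le\operatorname{Im}z\le b$, uniformly in $x$ and small $s$. Thus any point where $|\varphi_0|$ is small lies within $C|\varphi_0|$ of a zero. It follows that $|\varphi_0|\ge c\eta$ on $0\le\operatorname{Im}z\le b-\eta$.

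Take $\eta=1/j+C_2s$ with $C_2$ large. Then also $|\varphi_s|\ge c\eta/2$ on that strip. On one period of its upper edge, the set $\{|\varphi_s|\le\tau\}$ has length at most $C\tau$. Therefore $\int|\varphi_s|^{-3}\le C\eta^{-2}\le Cj^2$ there. Moving the contour to that edge,

$$\|\Pi_j\partial_sF_s\|_\infty\le Cj^2e^{-bj+C_2js}.$$

By (13), $\Pi_j\Delta g=-\Pi_jF_0+O(e^{-bj})$ for large $j$.

Choose $x$ for which $F_0(O_zx)$ has a double pole on $\operatorname{Im}z=b$, as Assumption 1 allows. The residue theorem gives

$$\Pi_jF_0(x)=je^{-bj}\Big(\sum_{p=1}^Pc_pe^{ij\alpha_p}+O(1/j)\Big),$$

with $P\ge1$, nonzero $c_p$, and $\alpha_p$ distinct modulo $2\pi$. The Vandermonde matrix of the $e^{i\alpha_p}$ is invertible. Hence the sum has modulus at least $c$ for one of any $P$ consecutive values of $j$. ∎

### B.2 Proof of Theorem 3.4

Suppose that $f=m^\beta-\rho$ satisfies $\|f_s\|_\infty\le\beta^{-\theta}$ on $[0,S]$ along a sequence $\beta\to\infty$. We may assume that $\theta\le1/4$, and we may decrease $S$ freely. Write $m=m^\beta$, and set

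$$w=\mathcal Kf,\quad\bar u=\mathcal K\rho,\quad u=\bar u+w,\quad\mathbf v=\nabla\log\bar u,\quad\mathcal E=\int fw,\quad D=\|\nabla w\|^2.$$

Then $\|w\|^2\le\mathcal E$ and $m/u=1+o(1)$ uniformly. With $\mathbf r=\rho\nabla\log(\bar u/\rho)$, equation (1) reads

$$\partial_sf=-\operatorname{div}\Big(\frac mu(\nabla w-w\mathbf v)+f\mathbf v+\mathbf r\Big).\tag{14}$$

By (2), $\mathbf r=O(1/\beta)$ and $-\operatorname{div}\mathbf r=F/\beta+O(\beta^{-2})$.

*Step 1: three estimates.* Testing (14) against $w$ and using Lemma C.2 gives

$$\dot{\mathcal E}\ge D-C_3\,\mathcal E\log\beta-C\beta^{-2}.\tag{15}$$

Next, let $f_{\le\lambda}$ be the projection of $f$ on the modes with $\lambda_n\le\lambda$. A mode with $\lambda_n>\lambda$ and $\lambda_n\kappa_n<\lambda/2$ has $\kappa_n<1/2$. By (2), it has $\lambda_n\ge c\beta$, hence $\kappa_n\le C\lambda/\beta$. Therefore

$$\mathcal E\le\|f_{\le\lambda}\|^2+2D/\lambda+C\lambda\beta^{-1-2\theta}.\tag{16}$$

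Splitting according to whether $\kappa_n\ge1/2$ also gives $\|f\|_{H^{-2}}^2\le2\mathcal E+C\beta^{-2}$.

Finally, we claim that, for a large fixed $p$,

$$\partial_sf+\Delta f=F/\beta+\mathcal R,\qquad\|\mathcal R\|_{H^{-p}}\le C(D+\mathcal E\log\beta+\beta^{-2}).\tag{17}$$

Indeed, the flux in (14) equals

$$\nabla f+\mathbf r+\nabla(w-f)+(f-w)\mathbf v+\frac{m-u}u(\nabla w-w\mathbf v).$$

Test it against a smooth field. By (2), the two terms containing $f-w$ are $O(\beta^{-1}\|f\|_{H^{-2}})=O(\mathcal E+\beta^{-2})$. In the last term, replacing $1/u$ by $1/\bar u$ costs $O(\mathcal E+D)$. Then write $m-u=f-w+(\rho-\bar u)$. Lemma C.2 controls the part containing $f$, and Cauchy–Schwarz controls the other two. This proves (17).

*Step 2: self-improvement.* Let $I(s)=\int_0^s(D+\mathcal E\log\beta)$. Since $\mathcal E(0)=0$, (15) gives

$$I(s)\le C\log\beta\,\sup_{[0,s]}\mathcal E+C\beta^{-2}.\tag{18}$$

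In particular $I(S)\le\beta^{-\theta}$. Decrease $S$ so that $S\le\theta/(16C_3)$.

Suppose that $I(S)\le\beta^{-a}$ for some $a\in[\theta,1+\theta]$, and put $\lambda=a\log\beta/(4S)\ge4C_3\log\beta$. Since $f_0=0$, Duhamel's formula for (17) gives

$$\|f_{\le\lambda}\|\le C\lambda^{p/2}\beta^{a/4}(\beta^{-1}+\beta^{-a})\quad\text{on }[0,S].$$

Inserting this in (16) and (15), we find

$$\dot{\mathcal E}\ge\tfrac\lambda4\mathcal E-\eta,\qquad\eta=(\log\beta)^C\big(\beta^{-3a/2}+\beta^{a/2-2}+\beta^{-1-2\theta}\big).$$

At some time in $[3S/4,S]$ we have $\mathcal E\le\beta^{-a}$. Integrating backward from that time gives $\mathcal E\le\beta^{-65a/64}+\eta$ on $[0,S/2]$. By (18),

$$I(S/2)\le\beta^{-a'},\qquad a'=\min(1.01a,\,1+\theta).$$

After a number of halvings that depends only on $\theta$, we obtain a fixed $S>0$ with $I(S)\le\beta^{-1-\theta}$. We take it small enough for Lemma B.1.

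*Step 3: contradiction.* By (17), $\frac d{ds}(e^{s\Delta}f_s)=e^{s\Delta}(F_s/\beta+\mathcal R_s)$. Hence

$$g=\beta e^{S\Delta}f_S-\beta\int_0^Se^{s\Delta}\mathcal R_s\,ds.$$

For $(\log\beta)^{2/3}\le j\le2(\log\beta)^{2/3}$, this and (13) give

$$\|\Pi_jg\|_{H^{-p}}\le C\beta e^{-Sj^2}+C\beta^{-\theta}\le C\beta^{-\theta}.$$

The function $g$ is smooth and independent of $\beta$. Interpolation therefore gives $\|\Pi_j\Delta g\|_\infty\le C\beta^{-\theta/2}$ for all these $j$. For large $\beta$ this contradicts Lemma B.1, which proves the first assertion.

*Step 4: Hölder norms.* Suppose that $\log m$ is bounded in $C^\alpha$ on $[0,S]$ along a sequence $\beta\to\infty$. Then $\|m-u\|_\infty\le C\beta^{-\alpha/2}$. The identity $\frac d{ds}\int mu=2\int\frac mu|\nabla u|^2$ bounds $\int_0^S\|\nabla\log u\|^2ds$. Thus

$$\partial_sf+\Delta f=\Delta(m-u)-\operatorname{div}\big((m-u)\nabla\log u\big)=O(\beta^{-\alpha/2})\quad\text{in }L^1(0,S;H^{-2}).$$

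Choose $\lambda$ with $e^{\lambda S}=\beta^{\alpha/4}$. Solve for the modes $\lambda_n\le\lambda$ from $s=0$, and for the others from $s=S$. This gives $\|f_s\|_{H^{-2}}\le C\beta^{-\alpha/8}$ on $[0,S/2]$. Interpolating with the $C^\alpha$ bound gives an algebraic rate in $L^\infty$, contrary to the first assertion. ∎

### B.3 Proof of Proposition 3.3

Write $e^{t\Delta}\nu=\Psi(\zeta,t)$, where $\zeta$ is the angle if $d=2$ and the polar angle from $e_1$ otherwise. By the harmonic expansion, $\Psi$ is holomorphic on $\mathbb C\times\{\operatorname{Re}t>0\}$ and periodic in $\zeta$. It tends to $1$ as $t\to+\infty$, and solves

$$\Psi_t=\Psi_{\zeta\zeta}+(d-2)\cot\zeta\;\Psi_\zeta.$$

For real $t$, the function $\Psi(\cdot,t)$ is nonconstant, positive on $\mathbb R$, and bounded by $e^{C(1+|\zeta|^2)}$. If it had no zeros, it would be the exponential of a real periodic polynomial, hence constant. So it has zeros, none of them real.

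We claim that the analytic set $\{\Psi=\Psi_\zeta\Psi_t=0,\ \zeta\notin\pi\mathbb Z\}$ is discrete, and therefore countable. Otherwise it contains a curve. No slice $\Psi(\cdot,t)$ vanishes identically, so near a generic point this curve is a graph $\zeta(t)$, and $\Psi=(\zeta-\zeta(t))^k\tilde\Psi$ with $\tilde\Psi\ne0$.

If $k\ge2$, then $\Psi_{\zeta\zeta}$ vanishes to order exactly $k-2$. The other terms of the equation vanish to order at least $k-1$, which is impossible. If $k=1$, then $\Psi_t=0$ on the curve, so $\zeta(t)$ is a constant $\zeta_0$. Then $\Psi(\zeta_0,\cdot)\equiv0$, which contradicts $\Psi\to1$. This proves the claim.

Hence, for all but countably many $t_0$, every zero of $\Psi(\cdot,t_0)$ is simple and satisfies $|\nabla\rho_0|^2\Delta\rho_0=\Psi_\zeta^2\Psi_t\ne0$. Let $b$ be the distance from these zeros to $\mathbb R$. This settles the case $d=2$.

For $d\ge3$, the polar angle of $O_zx$ satisfies $\cos\zeta=\varrho\cos(z+\alpha)$, with $\alpha$ real and $\varrho=(x_1^2+x_2^2)^{1/2}\le1$. Thus $|\operatorname{Im}\zeta|\le|\operatorname{Im}z|$. For nonreal $z$, equality holds only if $\varrho=1$, and then we may take $\zeta=z+\alpha$. Assumption 1 follows. ∎

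## C Useful lemmas

**Lemma C.1.** *Let $P_0,P_1$ be strictly positive probability vectors, and put $\ell=\log(P_1/P_0)$. Define*

$$J=\mathbb E_1\ell-\mathbb E_0\ell,\qquad\Theta=\sum\min(P_0,P_1),\qquad\Sigma=\tfrac12(\operatorname{Var}_0\ell+\operatorname{Var}_1\ell).$$

*Then $\Sigma-J\Theta\ge c\min(\Sigma,\Sigma^2)$ for an absolute constant $c>0$.*

*Proof.* Let $\pi=\sqrt{P_0P_1}$. For a pair of points, let $a,b$ be the two values of $\ell/2$, and put $t=|a-b|$. The measure

$$\mathbb P=\cosh(a+b)\,\pi\otimes\pi=\tfrac12(P_0^{\otimes2}+P_1^{\otimes2})$$

is a probability measure, and $\Sigma=2\mathbb E_{\mathbb P}t^2$.

Since $P_1-P_0$ has total mass zero, $J\Theta$ is the integral of $2(a-b)$ against $(P_1-P_0)\otimes\min(P_0,P_1)$. Symmetrizing,

$$J\Theta=2\iint(a-b)\big[e^{-|b|}\sinh a-e^{-|a|}\sinh b\big]\,d\pi\,d\pi.$$

Suppose $a>b$. If $ab\ge0$, the bracket equals $\sinh t$, and $|a+b|\ge t$. If $ab<0$, it equals $\cosh(a+b)-e^{-t}$, and $|a+b|\le t$. In both cases it is at most $\tanh t\,\cosh(a+b)$. Therefore

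$$\Sigma-J\Theta\ge2\,\mathbb E_{\mathbb P}(t^2-t\tanh t)\ge c\,\mathbb E_{\mathbb P}\frac{t^4}{1+t^2}.$$

The last integrand is a convex function of $t^2$, and Jensen's inequality concludes the proof. ∎

**Lemma C.2.** *There are $p$ and $C$, depending only on $d$, such that the following holds for large $\beta$. Let $f$ be real with $\|f\|_{L^1}\le2$, and put $\mathcal E=\int f\mathcal Kf$. For every tangent field $\psi$ and function $\varphi$,*

$$\Big|\int f\,\psi\cdot\nabla\mathcal Kf\Big|+\Big|\int\varphi f\,\mathcal Kf\Big|\le C\big(\|\psi\|_{C^p}+\|\varphi\|_{C^p}\big)\big(\mathcal E\log\beta+\beta^{-2}\big).$$

*Proof.* Extend $\psi$ and $\varphi$ to $\mathbb R^d$ with compact support. Let $\hat f$ be the Euclidean Fourier transform of the measure $f\sigma$, so that $|\hat f|\le2$. Then $\mathcal E=\int k|\hat f|^2d\xi$, where $k(\xi)=c_\beta'e^{-|\xi|^2/2\beta}$ and $c'_\beta\le C$.

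The first integral is real. Averaging it with its complex conjugate bounds it by

$$C\iint|\hat\psi(\xi-\xi')|\;|\xi k(\xi)-\xi'k(\xi')|\;|\hat f(\xi)|\,|\hat f(\xi')|\,d\xi\,d\xi'.$$

Consider the region where $|\xi-\xi'|\le\beta^{1/4}$ and $|\xi|^2\le A\beta\log\beta$. There $k$ varies by a bounded factor along the segment $[\xi,\xi']$, so

$$|\xi k(\xi)-\xi'k(\xi')|\le CA\log\beta\;|\xi-\xi'|\sqrt{k(\xi)k(\xi')}.$$

By Young's inequality, this region contributes at most $C\|\psi\|_{C^p}\,\mathcal E\log\beta$. For large fixed $A$ and $p$, its complement contributes $O(\beta^{-2}\|\psi\|_{C^p})$, by the decay of $k$ and $\hat\psi$.

The second integral is treated in the same way, using $k(\xi')\le C\sqrt{k(\xi)k(\xi')}$ on the same region. ∎
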